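# How Dropout Takes a Wide Two-Layer Sigmoid Network out of the Linear Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network with neural tangent kernel initialization does not learn features under gradient descent, yet in experiments its neurons condense once dropout is used. In this work, we determine when and how this happens for the actual random algorithm, at a fixed learning rate $\varepsilon$ and a fixed keep probability $p$. We consider two-layer networks of width $m\to\infty$, trained with full batches and the squared loss on a fixed data set. The activation is bounded and analytic, with linearly independent features that stay away from zero. The main example is the logistic function on centered, pairwise non-parallel inputs.

Firstly, for $\varepsilon$ below an explicit bound, dropout erases the initial output weights on the scale of $m$ steps, but the law of the input weights ignores the labels for any $o(m^2)$ steps. On the scale of $m^2$ steps, the input weights follow an explicit deterministic equation driven by the labels, for as long as its kernel is nondegenerate. Secondly, for the logistic activation, centered and affinely independent inputs, and small $\varepsilon$, the neuron outputs condense on a width-independent number of vectors, with time-averaged mean square error $O(\varepsilon)$. Thirdly, if the first stage stays stable and comes to rest, its final tangent kernel satisfies $\operatorname{Tr}K^2/\operatorname{Tr}K\le 2p/\varepsilon$.

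## 1 Introduction

Dropout [1] keeps each neuron with probability $p$ at every training step and rescales the surviving neurons by $1/p$. Zhang and Xu [2] studied its implicit regularization through a modified gradient flow, whose leading term is a penalty $R_1$ on the squared outputs of the individual neurons.

Their central experiment starts in the *linear regime*. There, gradient descent alone leaves the neurons near their initial positions and returns a kernel predictor [3, 4, 5]. With dropout, the neurons leave these positions and condense into a few groups, and the solution is flatter. The theorems of [2] concern infinitesimal changes of an interpolating network, so they do not say whether training reaches such a state. The question is delicate because, in the mean-field scaling with fixed hyperparameters, the penalty disappears from the large-width dynamics on bounded horizons [6].

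We follow training from the neural tangent kernel (NTK) initialization for order $m^2$ steps. The data, the keep probability and the learning rate are fixed. The features of a neuron are assumed to be bounded, analytic, linearly independent and bounded away from zero, which covers the logistic function but excludes ReLU and plain tanh.

Firstly, we find the following stages for every learning rate below an explicit constant (Theorems 1 and 2).

| Number of steps | Behavior as $m\to\infty$ |
|---|---|
| $k\ll m$ | The law of the neurons does not change. |
| $k\asymp m$ | The neurons follow a diffusion that does not involve the labels, and the output weights shrink. |
| $m\log m\ll k\ll m^2$ | The network is again a kernel interpolant, now for a normalized random-feature kernel. |
| $k\asymp m^2$ | The input weights follow a deterministic, label-dependent flow, while its kernel is nondegenerate. |

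Both limit equations are exact in the learning rate.

Secondly, we prove condensation for the logistic activation on $n\le d+1$ centered, affinely independent inputs in $\mathbb R^d$, with arbitrary nonzero labels and a small learning rate (Theorem 3). The neurons are not condensed in the third row of the table, and they condense during the fourth.

Thirdly, we prove a flatness law (Theorem 4). If the diffusion stays stable and comes to rest, then an average of the final curvatures is at most $2p/\varepsilon$. Stability of gradient descent alone gives only $2/\varepsilon$.

## 2 Related Works

The dropout penalty of a two-layer network and the capacity it controls are studied in [8]. The effect of the mask noise is separated from that of the penalty in [9], and [10] approximates dropout by a stochastic differential equation at fixed width and small learning rate. Convergence in the kernel regime is proved in [11]. In the mean-field scaling with fixed hyperparameters, [6] shows that dropout agrees with random gradient masking over a bounded number of steps. This is extended to residual networks in [7], which also notes that the agreement fails in the NTK scaling. These results do not describe the motion of the features over a number of steps that grows like a power of the width.

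Noise produces a slow drift along a manifold of minimizers. This is shown for label noise in [12, 13, 14] and for weak dropout in [15], at fixed width, with [14, 15] building on [16]. The finite-step covariance of the fast variables that we use also appears in [13]. Our corrector is a linearized version of the projection in [14, 16], and our averaging uses the perturbed test function method [22]. Our flatness law is related to the stability bound for SGD in [17].

Weight decay can also end lazy training [18], and [19] analyzes the resulting condensation under assumptions on the trajectory. For two-layer linear networks, label noise causes an escape from the lazy regime [20]. The leading term of our last stage is a gradient flow in which the output layer has been minimized out. Flows of this type are studied in [21], where the separation of time scales is built into the algorithm. Here we derive it from ordinary dropout with one learning rate for both layers.

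## 3 Preliminary

### 3.1 Two-Layer Neural Networks

We consider

$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad \theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d .$$

The empirical law of the $\theta_j$ after $k$ steps is $\rho^m_k$. We write $\rho[h]=\int h\,d\rho$ and $X:Y=\sum_{il}X_{il}Y_{il}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Convergence of laws of $(a,w)$ means weak convergence together with convergence of all moments of $a$.

### 3.2 Loss Function

Given data $(x_i,y_i)_{i=1}^n$, put

$$\psi(w)=n^{-1/2}\big(\sigma(w\cdot x_i)\big)_{i\le n},\qquad y=n^{-1/2}(y_i)_{i\le n},\qquad \chi=|\psi|^2 ,$$

and let $J(w)\in\mathbb R^{n\times d}$ be the Jacobian of $\psi$. The mean squared error is $R_S=\frac12|z|^2$, where $z=m^{-1/2}\sum_ja_j\psi(w_j)-y$ is the residual.

### 3.3 Dropout

Fix $p\in(0,1)$ and let $\lambda=(1-p)/p$. At each step we draw independent variables $\eta_j$, equal to $\lambda$ with probability $p$ and to $-1$ otherwise. They have mean $0$ and variance $\lambda$. Gradient descent on the masked loss is

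$$\Delta a_j=-\frac{\varepsilon(1+\eta_j)}{\sqrt m}\,\psi(w_j)\cdot e,\qquad \Delta w_j=-\frac{\varepsilon(1+\eta_j)}{\sqrt m}\,a_jJ(w_j)^Te, \tag{1}$$

where $e=z+m^{-1/2}\sum_j\eta_ja_j\psi(w_j)$ is the masked residual. For a law $\rho$, define

$$K=\rho[\psi\psi^T+a^2JJ^T],\qquad \Gamma=\lambda\,\rho[a^2\psi\psi^T].$$

The matrix $K$ is the tangent kernel. At zero residual, its nonzero eigenvalues are those of the Hessian of $R_S$. The matrix $\Gamma$ is the covariance of the mask noise, and the penalty of [2] is $R_1=\frac12\operatorname{Tr}\Gamma$.

## 4 Limiting Dynamics in the Linear Regime

We first list the settings. All proofs are in Appendix A.

**Setting 1 (features).** The activation is real analytic and bounded, and each of its derivatives is bounded. The functions $\psi_1,\dots,\psi_n$ are linearly independent, and $\chi_0:=\inf_w\chi(w)>0$.

**Setting 2 (initialization).** The $\theta_j$ start as independent standard Gaussian vectors. Their common law is $\rho_0$.

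**Setting 3 (learning rate).** $\varepsilon L<2p$, where $L=\sup\chi+\sup\|J\|^2$.

Setting 1 holds for the logistic function when the inputs are nonzero, pairwise non-parallel and sum to zero. Indeed, some $w\cdot x_i$ is nonnegative, so $\chi\ge1/(4n)$. To isolate the $i$th term of a linear relation, differentiate, for each $l\ne i$, along a direction orthogonal to $x_l$ but not to $x_i$. If also $|x_i|\le1$, then $L\le17/16$.

For frozen $K$ and $\Gamma$, the linearized residual is an autoregressive process. Its stationary covariance determines the coefficients of both limit equations.

**Lemma 1 (the residual covariance).** *If $0\prec\varepsilon K\prec2I$, the equation*

$$\Sigma=(I-\varepsilon K)\Sigma(I-\varepsilon K)+\varepsilon^2K\Gamma K$$

*has a unique solution. Put $\Lambda=\mathcal S_K\Gamma:=\Gamma+\Sigma$ and $B=\Sigma K^{-1}$. In an eigenbasis of $K$, with eigenvalues $\kappa_i$,*

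$$\Lambda_{il}=\frac{\kappa_i+\kappa_l}{\kappa_i+\kappa_l-\varepsilon\kappa_i\kappa_l}\,\Gamma_{il},\qquad B_{il}=\frac{\varepsilon\kappa_i}{\kappa_i+\kappa_l}\,\Lambda_{il}. \tag{2}$$

*Thus $B+B^T=\varepsilon\Lambda$ and $\|B\|_F\le\varepsilon\|\Lambda\|_F$. If $\Gamma\succeq0$, then $\Lambda\succeq\Gamma$ and $\operatorname{Tr}\Lambda\le2\operatorname{Tr}\Gamma/(2-\varepsilon\|K\|)$. If also $\|K\|\le L$ and Setting 3 holds, then*

$$\frac{\varepsilon\lambda}2\,K:\Lambda\le\vartheta\operatorname{Tr}\Gamma,\qquad \vartheta:=\frac{\lambda\varepsilon L}{2-\varepsilon L}<1. \tag{3}$$

We set $\gamma=(1-\vartheta)\lambda\chi_0$.

### 4.1 Order $m$ Steps

Let $Z$ be a standard Brownian motion in $\mathbb R^n$, and consider

$$\begin{aligned}
da&=-\Big(\lambda\chi+\frac\varepsilon2\Lambda:JJ^T\Big)a\,dt+\sqrt{\varepsilon\lambda}\;\psi^T\Lambda^{1/2}dZ,\\
dw&=-\Big(J^T(\lambda a^2\psi+B\psi)+a^2\sum_{i,l}B_{il}\nabla^2\psi_i\nabla\psi_l\Big)dt+\sqrt{\varepsilon\lambda}\;aJ^T\Lambda^{1/2}dZ .
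\end{aligned} \tag{4}$$

Here $\Lambda$ and $B$ are computed from the law $\rho_t$ of $(a_t,w_t)$. A solution is required to have continuous $K_t,\Gamma_t$ with $0\prec\varepsilon K_t\prec2I$. The labels do not occur in (4).

**Theorem 1 (erasure of the output weights).** *Assume Settings 1–2 and $\varepsilon\|K_0\|<2$. Equation (4) has a unique solution from $\rho_0$ on a maximal interval $[0,T^*)$, and every $\rho_t$ has full support. If $T^*<\infty$, then $\sup_{t<T^*}\varepsilon\|K_t\|=2$. Almost surely, $\rho^m_{\lfloor tm/\varepsilon\rfloor}\to\rho_t$ locally uniformly on $[0,T^*)$.*

*If Setting 3 also holds, then $T^*=\infty$ and $\rho_t[a^2]\le e^{-2\gamma t}$. Moreover, $w_t$ converges almost surely, and the law $\mu_0$ of its limit has full support.*

### 4.2 Order $m^2$ Steps

The labels matter once the output weights have shrunk to size $m^{-1/2}$. Assume Setting 3. For a law $\mu$ on $\mathbb R^d$ with $K_\mu:=\mu[\psi\psi^T]\succ0$, define

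$$G=\mu\Big[\frac{\psi\psi^T}\chi\Big],\qquad\beta=G^{-1}y,\qquad\bar a=\frac{\beta\cdot\psi}\chi,\qquad\Phi=\frac{(\beta\cdot\psi)^2}\chi,\qquad F(\mu)=y^TG^{-1}y .$$

The function $\bar a$ minimizes $\mu[a^2\chi]$ subject to $\mu[a\psi]=y$, and the minimum is $F(\mu)$. Define $v$ and $\Lambda$ by

$$v=\frac{\varepsilon\,\psi^T\Lambda\psi}{2\chi},\qquad\Lambda=\mathcal S_{K_\mu}\big(\lambda\mu[(\bar a^2+v)\psi\psi^T]\big). \tag{5}$$

By (3), the induced affine map on $v$ preserves positivity and is a $\vartheta$-contraction for the norm $\mu[\chi|\cdot|]$. So (5) is an invertible linear system for $\Lambda$, its solution has $v\ge0$, and $\mu[\chi v]\le\vartheta F/(1-\vartheta)$. With $B$ given by (2), put

$$b_\mu=\frac\lambda2\nabla\Phi-J^T(\lambda v\psi+B\psi),\qquad\text{where }\ \frac12\nabla\Phi=\bar aJ^T(\beta-\bar a\psi). \tag{6}$$

This field and its derivatives are bounded in $w$, and it depends smoothly on finitely many bounded smooth averages of $\mu$. By Picard iteration,

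$$\dot W_s=b_{\mu_s}(W_s),\qquad\mu_s=\operatorname{Law}(W_s), \tag{7}$$

has a unique solution from $\mu_0$ on a maximal interval $[0,s^*)$, with $s^*>0$. The solution continues as long as $K_{\mu_s}$ stays uniformly positive definite.

**Theorem 2 (feature learning after order $m^2$ steps).** *Assume Settings 1–3, and let $k_1=\lceil4m\log m/(\gamma\varepsilon)\rceil$. Almost surely, (i) and (ii) hold for every sequence of steps $k=k(m)$.*

*(i) If $m\ll k\ll m^2$, the empirical law of the $w_j(k)$ converges to $\mu_0$, which does not depend on the labels.*

*(ii) If $k\ge2k_1$ and $\varepsilon k/m^2\to s<s^*$, the empirical law of the pairs $(w_j(k_1),w_j(k))$ converges to the law of $(W_0,W_s)$. With $\bar a$ and $v$ computed from $\mu_s$, for every input $x$,*

$$f_k(x)\to\mu_s[\bar a(w)\sigma(w\cdot x)],\qquad\frac1m\sum_j\big(\sqrt m\,a_j(k)-\bar a(w_j(k))\big)^2\to\mu_s[v].$$

*(iii) If $\sigma$ is logistic, the inputs are nonzero and pairwise non-parallel, and $y\ne0$, then $\mathbb P(W_s\ne W_0)>0$ for all small $s>0$.*

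The limiting predictor is the interpolant for the kernel $\mu_s[\sigma(w\cdot x)\sigma(w\cdot x')/\chi(w)]$. The field (6) is quadratic in $y$, so the motion in (iii) is caused by the labels. Its first term is the Wasserstein gradient flow of $\frac\lambda2F$, which is the rescaled penalty $R_1$ minimized over the output layer. The remaining terms come from the noise and have size $O(\varepsilon F)$. The rescaled output weights keep fluctuating, but the motion of the input weights is deterministic.

## 5 Dropout Produces Condensation

Let $o_j=\sqrt m\,a_j\psi(w_j)$. This is $m$ times the contribution of neuron $j$ to the training outputs, so the $o_j$ average to $y$ at interpolation. Neurons with equal $o_j$ can be merged without changing these outputs. We therefore measure condensation at step $k$ by

$$\mathcal Q_k=\min_{\mathcal P\subset\mathbb R^n,\ \#\mathcal P\le3^n}\ \frac1m\sum_j\operatorname{dist}(o_j,\mathcal P)^2 .$$

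**Theorem 3 (condensation from the NTK initialization).** *Let $\sigma$ be logistic, let $x_1,\dots,x_n$ be affinely independent with sum zero and $n\ge2$, and let $y\ne0$. Assume Setting 2. There are $c,C,\varepsilon_0>0$, depending only on the data and $p$, such that for each $\varepsilon\le\varepsilon_0$ the following hold almost surely.*

*(i) If $2k_1\le k\ll m^2$, then $\liminf_m\mathcal Q_k\ge c$.*

*(ii) We have $s^*>c\varepsilon^{-2}$, and for every $0<s\le c\varepsilon^{-2}$,*

$$\limsup_{m\to\infty}\ \frac{\varepsilon}{sm^2}\sum_{2k_1\le k\le sm^2/\varepsilon}\mathcal Q_k\ \le\ \frac C{\sqrt s}.$$

At $s=c\varepsilon^{-2}$ the error is $O(\varepsilon)$. No assumption is made on the trajectory.

The mechanism is visible in (6). All neurons ascend the same function $\Phi$, so each of them tries to fit the same vector $\beta$ on its own. The proof lists the possible cluster centers. Apart from $0$ and $\beta$, they correspond to neurons that saturate on some samples.

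## 6 The Effect of Dropout on the Flatness of the Solution

We now allow learning rates beyond Setting 3. Call the solution of (4) *uniformly stable* if $T^*=\infty$ and $\sup_t\varepsilon\|K_t\|<2$. Say that it *comes to rest* if $\int_0^\infty\rho_t[a^2]\,dt<\infty$, or equivalently, if $R_1$ is integrable in time.

**Theorem 4 (the flatness law).** *Assume Settings 1–2, and suppose that the solution of (4) is uniformly stable. If it comes to rest, then $K_t$ converges to a matrix $K_\infty$ whose eigenvalues satisfy*

$$\lambda\sum_i\frac{\varepsilon\kappa_i^2}{2-\varepsilon\kappa_i}\le\sum_i\kappa_i. \tag{8}$$

*In particular, $\operatorname{Tr}K_\infty^2/\operatorname{Tr}K_\infty\le2p/\varepsilon$. Conversely, if $\sup_t\|K_t\|<2p/\varepsilon$, the solution comes to rest.*

So a kernel that is stable for gradient descent but violates (8) cannot be the resting kernel of dropout.

The law also links flatness to alignment. Let $r=\|K_\infty\|/\operatorname{Tr}K_\infty$, which is close to $1$ when the feature vectors $\psi(w)$ are nearly parallel. The largest term of (8) gives

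$$\|K_\infty\|\le\frac2{\varepsilon(1+\lambda r)} .$$

As the features align, this bound decreases toward $2p/\varepsilon$.

## 7 Conclusion and Discussion

In our settings, dropout with fixed hyperparameters takes a wide network out of the linear regime in two separate motions. The first lasts order $m$ steps and does not see the labels. The second lasts order $m^2$ steps, learns features and, under the hypotheses of Theorem 3, condenses the neurons.

Several questions remain open. The experiments of [2] use ReLU and tanh, for which $\chi_0=0$, and often use Adam. We do not cover these cases, and their time scales may differ. For general data we have not excluded $s^*<\infty$. Theorem 3 concerns the outputs of the neurons on the training set, and we do not claim that the count $3^n$ is optimal. Finally, Theorem 2 identifies the predictor at every test input, but we prove no bound on its generalization error.

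## A Proofs

Constants $c,C$ may change from line to line and never depend on $m$.

### A.1 Proof for Lemma 1

The matrix $P=I-\varepsilon K$ has norm less than one, so the unique solution is $\Sigma=\varepsilon^2\sum_{r\ge0}P^rK\Gamma KP^r$. It is positive semidefinite when $\Gamma$ is. Expanding the equation gives $K\Sigma+\Sigma K=\varepsilon K\Lambda K$, which yields (2). The two trace bounds follow from $\Lambda_{ii}=2\Gamma_{ii}/(2-\varepsilon\kappa_i)$. Finally, $\vartheta<1$ because $1+\lambda=1/p$. ∎

### A.2 An Averaging Lemma at Every Scale

The output weights shrink by a factor $\sqrt m$, so we need estimates that are uniform in their scale. Given $\delta\in[m^{-1/2},1]$, divide $a_j$, $z$ and $e$ by $\delta$ and keep the same letters. Put $\phi=a\psi$, and define the vector fields $V_i=(\psi_i,\ \delta^2a\nabla\psi_i)$. Then (1) becomes

$$\Delta\theta_j=-\frac{\varepsilon(1+\eta_j)}{\sqrt m}\sum_ie_iV_i(\theta_j),\qquad e=z+\zeta,$$

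$$z=\sqrt m\,\rho[\phi]-\frac y\delta,\qquad\zeta=\frac1{\sqrt m}\sum_j\eta_j\phi(\theta_j).$$

We let the $V_i$ act on functions by differentiation. The kernel $K_{il}=\rho[V_i\phi_l]$ is unchanged. The matrices $\Gamma,\Sigma,\Lambda,B$ are computed from the rescaled $a$.

A *test function* is a smooth $h(a,w)$ such that $h$ and each of its derivatives are bounded by a power of $1+|a|$. It may also depend on a frozen tag attached to the neuron, with bounds uniform in the tag. Put

$$q_i=V_ih,\qquad U_{il}=V_lV_ih,\qquad H_{il}=\nabla^2h[V_i,V_l],$$

$$\mathcal Ah=-\lambda\phi\cdot q-B:U+\frac\varepsilon{2p}\Lambda:H,\qquad\xi=-K^{-1}\rho[\mathcal A\phi],\qquad\mathcal Lh=\mathcal Ah+\xi\cdot q .$$

Expanding and using $B+B^T=\varepsilon\Lambda$ shows that $\mathcal L$ is the generator of

$$\begin{aligned}
da&=\Big[\xi\cdot\psi-\Big(\lambda\chi+\frac{\varepsilon\delta^2}2\Lambda:JJ^T\Big)a\Big]dt+\sqrt{\varepsilon\lambda}\;\psi^T\Lambda^{1/2}dZ,\\
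dw&=\delta^2\Big[J^T(a\xi-\lambda a^2\psi-B\psi)-\delta^2a^2\sum_{i,l}B_{il}\nabla^2\psi_i\nabla\psi_l\Big]dt+\delta^2\sqrt{\varepsilon\lambda}\;aJ^T\Lambda^{1/2}dZ .
\end{aligned} \tag{9}$$

Equation (4) is the case $\delta=1$, $\xi=0$. The function $\mathcal A\phi$ is odd in $a$, and for bounded $\Lambda$,

$$\mathcal A\phi=-\lambda a\chi\psi+\delta^2\,O(|a|+|a|^3). \tag{10}$$

Let $\ell=\log m$. Put

$$\mathfrak n(\rho)=\|K^{-1}\|+\|(2I-\varepsilon K)^{-1}\|+\rho[a^4]$$

if $0\prec\varepsilon K\prec2I$, and $\mathfrak n=\infty$ otherwise. A state is *$M$-regular* if $\mathfrak n\le M$, $\max_j|a_j|\le\ell^4$ and $|z|\le\ell^2$. We write $\tilde O(x)$ for a quantity bounded by $x$ times a fixed power of $\ell$. An event has *overwhelming probability* if its complement has probability $O(m^{-r})$ for every $r$.

**Lemma 2 (averaging).** *Fix $M$, $T$ and a test function $h$. Start from an $M$-regular state, use the time $t=\varepsilon k/m$ with piecewise constant interpolation, and let $\tau$ be the first time at which the state is not $M$-regular. With overwhelming probability, uniformly in the starting state and in $\delta$, the following hold for all $t\le\min(\tau,T)$.*

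*(a) $|z_k|\le(1-c)^k|z_0|+C\ell$.*

*(b) $\rho_t[h]-\rho_0[h]=\int_0^t\rho[\mathcal Lh]\,dt'+\tilde O(m^{-1/2})$. If $h$ does not depend on $a$, the error is $\tilde O(\delta^2m^{-1/2})$.*

*(c) $a_j(t)-a_j(0)=\int_0^t(\mathcal La)(\theta_j)\,dt'+O(\ell^3)$ for every $j$.*

*Proof.* Write $\mathbb E_k$ for expectation given the past, and a superscript $+$ for the next step. We use two concentration facts.

- By Hoeffding's inequality, $|m^{-1/2}\sum_j\eta_jc_j|\le\ell\,(m^{-1}\sum_j|c_j|^2)^{1/2}$ with overwhelming conditional probability, whenever the $c_j$ are determined by the past.
- Suppose that $X_k$ is always bounded by a power of $m$, and is bounded by some $x\ge m^{-C}$ with overwhelming conditional probability. By truncation and Azuma's inequality, the partial sums of $X_k-\mathbb E_kX_k$ over $O(m)$ steps are $O(\ell\sqrt m\,x)$ with overwhelming probability.

*The residual.* At a regular state, $|\zeta|\le C\ell$, and the increments of $\theta_j,K,\Gamma,\Sigma$ are $\tilde O(m^{-1/2})$. Taylor's formula and Hoeffding's inequality give

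$$z^+=z-\varepsilon Ke+\tilde O(m^{-1/2})=Pz-\varepsilon K\zeta+\tilde O(m^{-1/2}). \tag{11}$$

Since $\|P\|\le1-c$, this proves (a).

Let $Y=zz^T-\Sigma$. By (11), $Y^+=PYP+\Omega+\tilde O(m^{-1/2})$, where

$$\Omega=-\varepsilon(Pz\zeta^TK+K\zeta z^TP)+\varepsilon^2K(\zeta\zeta^T-\Gamma)K$$

is a martingale difference of size $\tilde O(1)$. Call an adapted process *slow* if it is $\tilde O(1)$ with increments $\tilde O(m^{-1/2})$. If a matrix $X$ is slow, so is $\hat X=\sum_{r\ge0}P^rXP^r$, and

$$X:Y=\hat X:(Y-PYP)=-\Delta(\hat X:Y)+\hat X:\Omega+\tilde O(m^{-1/2}).$$

Summing over the steps gives

$$\frac1m\sum_kX_k:Y_k=\tilde O(m^{-1/2}). \tag{12}$$

*The corrector.* Let $\pi=K^{-1}z/\sqrt m$, and define $\Xi$ by $\Delta\pi=-\varepsilon e/\sqrt m+\varepsilon\Xi/m$. By (11), $\Xi=\tilde O(1)$. At the point $\theta_j$, Taylor's formula gives

$$\Delta h=-\frac{\varepsilon(1+\eta_j)}{\sqrt m}\,q\cdot e+\frac{\varepsilon^2(1+\eta_j)^2}{2m}\,e^THe+\tilde O(m^{-3/2}),$$

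$$\Delta q=-\frac{\varepsilon(1+\eta_j)}{\sqrt m}\,Ue+\tilde O(m^{-1}).$$

Since $\Delta(q\cdot\pi)=q\cdot\Delta\pi+\Delta q\cdot\pi^+$, we obtain

$$\Delta(h-q\cdot\pi)=\frac\varepsilon m\big(D_j[h]-q\cdot\Xi\big)+\tilde O(m^{-3/2}), \tag{13}$$

where

$$D_j[h]=-\sqrt m\,\eta_j\,q\cdot e+\frac\varepsilon2(1+\eta_j)^2e^THe+(1+\eta_j)(K^{-1}z-\varepsilon e)^TUe .$$

Let $\bar D[h]$ be the average of $D_j[h]$ over $j$. It is $\tilde O(1)$ by Hoeffding's inequality. Apply (13) to the components of $\phi$ and average over $j$. The left side vanishes, because $\rho[\phi]-K\pi=y/(\delta\sqrt m)$ is constant. Hence

$$\Xi=K^{-1}\bar D[\phi]+\tilde O(m^{-1/2}). \tag{14}$$

*Averaging.* We have $\mathbb E_k[\eta_je]=\lambda\phi(\theta_j)/\sqrt m$. Removing the $j$th term from $e$ changes it by $\tilde O(m^{-1/2})$ and makes it independent of $\eta_j$. Therefore

$$\mathbb E_kD_j[h]=-\lambda q\cdot\phi+\frac\varepsilon{2p}H:(zz^T+\Gamma)+U:\big(K^{-1}zz^T-\varepsilon(zz^T+\Gamma)\big)+\tilde O(m^{-1/2}).$$

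Since $K^{-1}\Sigma-\varepsilon\Lambda=-B$, the right side equals $\mathcal Ah(\theta_j)+X:Y+\tilde O(m^{-1/2})$ for a slow matrix $X$.

Now sum (13) over the steps. The boundary term $q\cdot\pi$ is $\tilde O(m^{-1/2})$. By (12), (14) and Azuma's inequality, we may replace $\mathbb E_kD_j[h]$ by $\mathcal Ah(\theta_j)$ and $\Xi$ by $-\xi$, at a total cost of $\tilde O(m^{-1/2})$. What remains is the martingale

$$\frac\varepsilon m\sum_k\big(D_j[h]-\mathbb E_kD_j[h]\big).$$

Its average over $j$ is $\tilde O(m^{-1/2})$, which proves (b). If $h$ does not depend on $a$, then $q$, $U$, $H$, their derivatives and the Taylor remainder of $h$ all carry a factor $\delta^2$. So does every error above.

For $h=a$, the vector $q=\psi$ is bounded, so $|D_j[a]|\le C\sqrt m\,\ell^2$. The martingale is then $O(\ell^3)$, which proves (c). ∎

We apply Lemma 2 on $O(m)$ time windows and to a countable family of test functions. The family contains those named below, and the products of powers of $a$ with dense families of compactly supported smooth functions. By the Borel–Cantelli lemma, almost surely each estimate holds for all large $m$. We argue on this event.

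### A.3 Two Properties of the Diffusion

Consider (9) with $\delta=1$ and prescribed bounded measurable curves $\xi_t,B_t,\Lambda_t$. The drift of $a$ is $O(1+|a|)$ and its noise is bounded, so $\sup_{t\le T}|a_t|$ has Gaussian tails. The coefficients for $w$ are $O(1+a^2)$, and all coefficients are locally Lipschitz. Hence there is a unique global strong solution, with finite moments.

**Lemma 3 (support and displacement).** *Started from $\rho_0$, this solution has full support at every finite time. Suppose also that $\xi=0$, $\|B\|_F\le\varepsilon\|\Lambda\|_F$ and $\int_0^\infty\|\Lambda_t\|dt<\infty$. Then $w_t$ converges almost surely, its limit has full support, and*

$$\mathbb E\big[\,|w_\infty-w_T|\ \big|\ \theta_T\big]\le C(I+\sqrt I),\qquad I=a_T^2+\int_T^\infty\|\Lambda_t\|\,dt . \tag{15}$$

*Proof.* We use the following fact [23, Chapter 4]. An equation whose coefficients are smooth and compactly supported in space, uniformly in time, generates a continuous flow of diffeomorphisms. Its inverse solves the backward Stratonovich equation.

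Fix a time $T$, a point $\theta^*$ and a neighborhood $O$ of $\theta^*$. The backward equation has the same growth bounds as the forward one. So for large $R$, its solution from $(T,\theta^*)$ stays in the ball of radius $R$ with positive probability. Cut off the coefficients outside the ball of radius $R+1$. On that event, an open set of initial points has forward trajectories that never meet the cutoff and end in $O$. The independent Gaussian initial point lies in this set with positive probability. This proves the first claim.

For the second, Itô's formula gives $\frac d{dt}\mathbb Ea^2\le-2\lambda\chi_0\mathbb Ea^2+C\|\Lambda\|$, also conditionally on $\theta_T$. Thus $\mathbb E[\int_T^\infty a^2dt\mid\theta_T]\le CI$. The drift of $w$ is at most $C(a^2+\|\Lambda\|)$, and its quadratic variation grows at rate at most $Ca^2$. This proves convergence and (15).

For large $T$, with positive probability $\theta_T$ is close to any given point $(0,w^*)$. Then (15) shows that $w_\infty$ is close to $w^*$ with positive probability. ∎

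### A.4 Proof for Theorem 1

Take $\delta=1$. A *weak solution* on $[0,T]$ is a continuous curve of laws from $\rho_0$, with $\mathfrak n$ and all moments of $a$ bounded, such that $\frac d{dt}\rho_t[h]=\rho_t[\mathcal Lh]$ for all $h\in C_c^\infty$. The multiplier $\xi$ is included for now.

**Uniqueness.** We use the superposition principle [24, Theorem 2.5]. It states that a narrowly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it, is the family of marginals of a solution of the martingale problem. So two weak solutions are the laws of strong solutions $\theta,\theta'$ of (9), each with its own coefficient curves. Drive both by the same noise from the same initial point.

By Lemma 3, $\Lambda_t\succeq\Gamma_t\succeq cI$ on $[0,T]$ for both solutions. Hence $\xi$, $B$ and $\Lambda^{1/2}$ are Lipschitz functions of finitely many averages $\rho[g]$ with $|\nabla g|\le C(1+|a|)^3$. They therefore differ by at most $C\sqrt D$, where $D=\mathbb E|\theta-\theta'|^2$.

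Let $A=\sup_{t\le T}(|a_t|+|a'_t|)$. Itô's formula and the Gaussian tails of $A$ give, for every $R\ge2$,

$$\dot D\le C\,\mathbb E\big[(1+A^2)|\theta-\theta'|^2\big]\le CRD+Ce^{-cR}.$$

So $D(t)\le Ce^{(Ct-c)R}$. Letting $R\to\infty$ gives $D=0$ on an interval of fixed length, and we iterate. The same proof applies to (4).

**Existence and convergence.** Fix $T$ and $M>\mathfrak n(\rho_0)$. Let $\tau_m$ be the smaller of $T$ and the first irregular time. Initially, $\max_j|a_j|$ and $|z|$ are $O(\ell)$. By Lemma 2(a), (c) and Gronwall's inequality, they stay $O(\ell^3)$ and $O(\ell)$. So regularity can fail only through $\mathfrak n>M$.

We draw three consequences from Lemma 2(b). With $h=a^{2r}$, it bounds all moments of $a$. With cutoffs $h(w/R)$, for which $|\rho[\mathcal Lh]|=O(1/R)$, it gives tightness. With general $h$, it gives equicontinuity up to an error $o(1)$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $\tau_m\to\tau$ and the stopped curves converge to a weak solution on $[0,\tau]$. Either $\tau=T$ or $\mathfrak n(\rho_\tau)=M$. In particular, $\tau>0$.

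By uniqueness there is a maximal weak solution, defined on some $[0,T^*)$. For $T<T^*$, choosing $M>\max_{t\le T}\mathfrak n(\rho_t)$ forces $\tau=T$ and proves convergence. If $T^*<\infty$, then $\mathfrak n$ is unbounded on $[0,T^*)$, since otherwise a large $M$ and $T=T^*+1$ would extend the solution.

**The multiplier vanishes.** The reflection $a\mapsto-a$ changes the signs of $\phi$, $V_i$ and $\xi$, so it maps weak solutions to weak solutions. It also fixes $\rho_0$. Thus $\rho_t$ is symmetric. Since $\mathcal A\phi$ is odd, $\xi=0$, and $\rho_t$ solves (4).

**Long times.** For $N_t=\rho_t[a^2]$, equation (4) gives

$$\dot N\le-2\operatorname{Tr}\Gamma+\varepsilon\lambda\,K:\Lambda . \tag{16}$$

Suppose that $T^*<\infty$ and $\sup_t\varepsilon\|K_t\|<2$. Lemma 1 gives $\|\Lambda\|+\|B\|\le CN$, so $\dot N\le CN$ and the coefficient curves are bounded. The diffusion then extends to time $T^*$ with bounded moments, and $K_{T^*}\succ0$ by Lemma 3. So $\mathfrak n$ is bounded, a contradiction.

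Under Setting 3, $N\le1$ implies $\|K\|\le L$, and then (3) and (16) give $\dot N\le-2\gamma N$. Since $N_0=1$, we get $N_t\le e^{-2\gamma t}$ and $T^*=\infty$. Lemma 3 gives the remaining claims. ∎

We also record that $\rho_t[a^4]\to0$ under Setting 3, because $\frac d{dt}\rho_t[a^4]\le-4\lambda\chi_0\rho_t[a^4]+CN_t^2$.

### A.5 Proof for Theorem 2

Fix $0<\bar s<s^*$, and choose $\kappa>0$ with $K_{\mu_s}\succeq4\kappa I$ for $s\le\bar s$. Write $\nu^m_t$ for the empirical law of the input weights at time $t=\varepsilon k/m$. We will choose $M$ large and then $\delta_0$ small. Given these, take any $T_0$ so large that

$$\rho_{T_0}[a^4]<\delta_0^4,\qquad\rho_{T_0}[\psi\psi^T]\succ3\kappa I .$$

Let $\tau$ be the smaller of $\bar sm$ and the first time after $T_0$ at which $\nu^m_t[\psi\psi^T]\succeq\kappa I$ fails.

**Step 1: bounds at all scales.** Cut the time after $T_0$ into windows of $\lceil m/\varepsilon\rceil$ steps. In window $i\ge0$, use the scale

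$$\delta_i=\max(\delta_0e^{-\gamma i/4},\,m^{-1/2}).$$

We claim that the rescaled state is $M$-regular up to time $\tau$, with each moment of $a$ bounded.

At a regular state before $\tau$, we have $K\succeq\kappa I$ and $|\rho[\phi]|\le|y|+1$. If $\delta_0$ is small in terms of $M$, then also $\|K\|\le L$. With $N=\rho[a^2]$, Lemma 1 and (10) give $\|\Lambda\|\le CN$ and $|\xi|\le C(1+\sqrt N)$, where $C$ does not depend on $M,\delta_0,T_0$. By (9), (3) and Young's inequality,

$$\rho[\mathcal La^2]\le-2\gamma N+2\xi\cdot\rho[\phi]\le-\gamma N+C,$$

$$\rho[\mathcal La^{2r}]\le-r\gamma\,\rho[a^{2r}]+C_r(1+N)^r\qquad(r\ge2).$$

By Lemma 2(b), a window therefore contracts $\rho[a^{2r}]$ by the factor $e^{-r\gamma}$, up to an additive constant. A change of scale multiplies it by at most $e^{r\gamma/2}$. Induction, first for $r=1$, bounds all moments.

The second and fourth moments start below $1$, so their bounds do not depend on $M,\delta_0,T_0$. We choose $M$ to exceed the resulting bound on $\mathfrak n$ by $1$.

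Similarly, $\mathcal La=\xi\cdot\psi-\gamma'a$ with $\lambda\chi_0\le\gamma'\le C$. So Lemma 2(c) and variation of constants keep $\max_j|a_j|=O(\ell^3)$ across the windows. Lemma 2(a) keeps $|z|=O(\ell)$. No regularity condition can be the first to fail, which proves the claim.

**Step 2: the plateau.** For a test function $g(w)$, equation (9) gives $|\rho[\mathcal Lg]|\le C_g\delta_i^2$. Summing Lemma 2(b) over the windows,

$$|\nu^m_t[g]-\nu^m_{T_0}[g]|\le C_g(\delta_0^2+t/m)+o(1),\qquad T_0\le t\le\tau . \tag{17}$$

For small $\delta_0$, this shows that $\tau\ge cm$. Letting $\delta_0\to0$ and $T_0\to\infty$ after $m\to\infty$ proves (i). Applied to cutoffs, (17) also shows that the laws $\nu^m_t$, $t\le\tau$, are asymptotically tight.

Let $t_1=\varepsilon k_1/m$. For large $m$, the scale equals $m^{-1/2}$ from time $t_1$ on. Restart the windows at $t_1$ and tag neuron $j$ with $w_j(k_1)$. From now on, $\nu^m_t$ is the joint law of $w$ and the tag.

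**Step 3: the output layer is in equilibrium.** Let $t_m\in[2t_1,\tau]$, and suppose that $\nu^m_{t_m}\to\nu$. We claim that for all bounded continuous $g$, at time $t_m$,

$$\rho[ag]\to\nu[\bar ag],\qquad\rho[a^2g]\to\nu[(\bar a^2+v)g], \tag{18}$$

where $\bar a$ and $v$ are computed from $\nu$.

As in A.4, the curves shifted by $t_m$ have a subsequential limit $\tilde\rho_t$. It is defined for all $t\le0$, because $t_1\to\infty$. Its moments are bounded, its marginal is constantly $\nu$, and $\tilde\rho_t[a\psi]=y$. It solves the weak form of (9) with $\delta=0$ and $K=K_\nu$.

Let $\alpha_t$ and $\omega_t$ be the conditional means of $a$ and $a^2$ given $w$ and the tag. Testing against $ag$ and $a^2g$ gives, in $L^2(\nu)$,

$$\dot\alpha=\xi\cdot\psi-\lambda\chi\alpha,\qquad\dot\omega=2\alpha\,\xi\cdot\psi-2\lambda\chi\omega+\varepsilon\lambda\,\psi^T\Lambda\psi .$$

We have $\nu[(\alpha-\bar a)\psi]=0$ and $\chi\bar a=\beta\cdot\psi$. Hence

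$$\frac d{dt}\nu[(\alpha-\bar a)^2]=-2\lambda\,\nu[\chi(\alpha-\bar a)^2].$$

A bounded solution on $(-\infty,0]$ must vanish, so $\alpha=\bar a$. By (10), $\xi=\lambda K_\nu^{-1}\nu[\bar a\chi\psi]=\lambda\beta$.

By (5), the function $u=\omega-\bar a^2-v$ then satisfies

$$\dot u=-2\lambda\chi u+\varepsilon\lambda\,\psi^T\mathcal S_{K_\nu}\big(\lambda\nu[u\psi\psi^T]\big)\psi .$$

The positivity of $\mathcal S_{K_\nu}$ and (3) give $\frac d{dt}\nu[|u|]\le-2\gamma\nu[|u|]$, so $u=0$ as well. This proves (18). It also shows that $\xi\to\lambda\beta$, and that $B$ converges to the matrix in (6).

**Step 4: the slow motion.** Let $g$ be a test function of $w$ and the tag. By (9) with $\delta^2=1/m$,

$$m\,\rho[\mathcal Lg]=\rho\big[\nabla_wg\cdot J^T(a\xi-\lambda a^2\psi-B\psi)\big]+O(1/m).$$

By Step 3 and compactness, this equals $\nu^m_t[\nabla_wg\cdot b_{\nu^m_t}]+o(1)$, uniformly on $[2t_1,\tau]$. There are $O(m)$ windows, and the error of Lemma 2(b) in each is $\tilde O(m^{-3/2})$. The interval $[t_1,2t_1]$ contributes $o(1)$.

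So in the time $s=t/m$, every limit point of the stopped curves solves

$$\partial_s\nu+\operatorname{div}_w(\nu\,b_\nu)=0,$$

starting from the law of $(W_0,W_0)$. The velocity is bounded and Lipschitz, so the solution is transported by its flow. By uniqueness for (7), it is the joint law of $W_s$ and the tag $W_0$.

Since $K_{\mu_s}\succeq4\kappa I$, we have $\tau=\bar sm$ for large $m$. At the final scale, $f_k(x)=\rho[a\,\sigma(w\cdot x)]$. Together with (18), this proves (ii).

**Step 5: the motion is nonzero.** Write $b_{\mu_0}=J^T\Psi(\psi)$, where

$$\Psi=\lambda\bar a(\beta-\bar a\psi)-\lambda v\psi-B\psi$$

is a rational function of $\psi$. Suppose that $b_{\mu_0}\equiv0$.

Choose $w^\circ\perp x_1$ with $w^\circ\cdot x_l\ne0$ for $l\ne1$. Evaluate at $w=Rw^\circ+rx_1$ and let $R\to\infty$. All rows of $J$ except the first tend to zero, and $\psi_2,\dots,\psi_n$ converge. With these coordinates fixed at their limits, $\Psi_1$ vanishes for $\psi_1$ in an interval, and hence identically in $\psi_1$.

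However, as $\psi_1\to\infty$,

$$\frac{\Psi_1}{\psi_1}\to-\frac{\varepsilon\lambda}2\Lambda_{11}-B_{11}=-\frac\varepsilon{2p}\Lambda_{11},$$

and $\Lambda_{11}\ge\lambda\mu_0[\bar a^2\psi_1^2]>0$ because $y\ne0$. This is a contradiction. So $b_{\mu_0}$ is nonzero on an open set, which has positive $\mu_0$-measure. This proves (iii). ∎

### A.6 Proof for Theorem 3

We take $\varepsilon\le p/L$, so that $\vartheta\le1/2$. Outside Step 3, constants do not depend on $\varepsilon$. Write $\sigma_i=\sigma(w\cdot x_i)$.

**Step 1: a gradient inequality.** The kernel of the map $u\mapsto\sum_iu_ix_i$ consists of the constant vectors. Let $\omega\perp\psi(w)$. Since $\psi$ has positive entries, the vector $u_i=\sigma_i(1-\sigma_i)\omega_i$ has both a nonnegative and a nonpositive entry. Its distance from the constants is then at least $\frac12\max_i|u_i|$. Hence

$$|J^T\omega|\ge c\max_i\sigma_i(1-\sigma_i)|\omega_i|\qquad\text{for all }\omega\perp\psi(w). \tag{19}$$

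In particular, the $\psi_i$ are linearly independent, so Setting 1 holds. Note that $\beta-\bar a\psi$ is always orthogonal to $\psi$.

**Step 2: an energy bound.** For each $i$, there is a direction along which $w\cdot x_i\to+\infty$ and $w\cdot x_l\to-\infty$ for all $l\ne i$. By (15), the mean displacement $\mathbb E[|w_\infty-w_0|\mid w_0]$ is bounded uniformly in $w_0$ and $\varepsilon$. Take $w_0$ in a fixed ball far along this direction. It follows that $\mu_0$ gives mass at least $c$ to the set where $\psi/|\psi|$ is within $1/(2\sqrt n)$ of the $i$th coordinate vector. So $G\succeq cI$, and $F(\mu_0)\le F_0$ for a constant $F_0$.

By (5) and Lemma 1, the field $b_\mu-\frac\lambda2\nabla\Phi$ and its derivative are bounded by $C\varepsilon F$. Put $\mathcal D_s=\mu_s[|\nabla\Phi|^2]$. Then

$$\frac d{ds}F(\mu_s)=-\mu_s[\nabla\Phi\cdot b_{\mu_s}]\le-\frac\lambda4\mathcal D_s+C\varepsilon^2F^2 .$$

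Consequently, for a small constant $c_0$ and all $s\le c_0\varepsilon^{-2}$ with $s<s^*$,

$$F(\mu_s)\le2F_0,\qquad\int_0^s\mathcal D\le C . \tag{20}$$

**Step 3: no degeneration.** Suppose that $s^*\le c_0\varepsilon^{-2}$. By (20), $\int_0^{s^*}\mu_s[|b_{\mu_s}|^2]\,ds<\infty$, so the laws $\mu_s$, $s<s^*$, are tight. Also, $\mu_s[|\bar a|]\ge|y|$ and $\mu_s[\bar a^2]\le2F_0/\chi_0$.

By the Paley–Zygmund and Markov inequalities, there are $c',R>0$ such that

$$\mu_s\{|w|\le R,\ c'\le|\bar a|\le R\}\ge c'\qquad\text{for all }s<s^* .$$

On this set, (19) gives $|\nabla\Phi|\ge c(|\beta|-R)$. Thus $|\beta|^2\le C(1+\mathcal D_s)$, which is integrable on $[0,s^*)$.

The supremum and the Lipschitz constant of $b_{\mu_s}$ are at most $C(1+|\beta|^2)$. So the flow extends to a homeomorphism of $\mathbb R^d$ at time $s^*$. Then $\mu_{s^*}$ has full support and $K_{\mu_{s^*}}\succ0$, contradicting maximality. Hence $s^*>c_0\varepsilon^{-2}$.

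**Step 4: the cluster centers.** Put $\tilde\beta=\sqrt n\,\beta$. To each partition of the samples into three possibly empty sets $I_*,I_0,I_1$, associate the vector whose entries are

- $\tilde\beta_i$ for $i\in I_*$,
- $0$ for $i\in I_0$,
- the average of $\tilde\beta$ over $I_1$ for $i\in I_1$.

Let $\mathcal P_s$ be the set of these vectors, divided by $\sqrt n$. It contains $0$ and has at most $3^n$ elements. We claim that

$$\operatorname{dist}(\bar a\psi,\mathcal P_s)^2\le C|\nabla\Phi|\qquad\text{at every }w . \tag{21}$$

Let $\omega_i=\tilde\beta_i-\bar a\sigma_i$, and define $r\ge0$ by $r^2=2|\bar a|\max_i\sigma_i(1-\sigma_i)|\omega_i|$. By (19), $r^2\le C|\nabla\Phi|$. If $|\bar a|\le r$, the center $0$ proves (21).

Otherwise, let $I_*=\{i:|\omega_i|\le r\}$. Put each other index in $I_0$ if $\sigma_i\le1/2$, and in $I_1$ if not. For these other indices, $d_i=\min(\sigma_i,1-\sigma_i)$ satisfies $|\bar a|\,d_i|\omega_i|\le r^2$. Therefore

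$$|\bar a|\,d_i\le r,\qquad d_i|\omega_i|\le r .$$

By the definition of $I_*$ and the first inequality, $\bar a\sigma_i$ is within $r$ of $\tilde\beta_i$, $0$ and $\bar a$ on $I_*$, $I_0$ and $I_1$, respectively. By the second inequality and $\sum_i\sigma_i\omega_i=0$, we have $|\sum_{I_1}\omega_i|\le nr$. So if $I_1$ is nonempty, $\bar a$ is within $(n+1)r$ of the average of $\tilde\beta$ over $I_1$. This proves (21).

**Step 5: conclusion.** By (20), $\mu_s[v]\le C\varepsilon$. Theorem 2(ii) and (21) then give

$$\mathcal Q_k\le C\big(\mathcal D_{\varepsilon k/m^2}^{1/2}+\varepsilon\big)+o(1),$$

uniformly for $2k_1\le k\le sm^2/\varepsilon$. Uniformity holds because Theorem 2(ii) applies to every sequence of steps and $\mathcal D$ is continuous. Average over $k$, and use (20), the Cauchy–Schwarz inequality and $\varepsilon\le\sqrt{c_0/s}$. This proves (ii).

For (i), let $\varepsilon\to0$ in (4). Since $\Lambda$ is uniformly bounded, the solution converges on bounded intervals to that of

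$$\dot a=-\lambda\chi a,\qquad\dot w=-\lambda a^2J^T\psi .$$

By (15) and the uniform decay of $N_t$, the law $\mu_0$ converges to the law of the limit of $w$ for this equation. That law has full support, by Lemma 3 with $\Lambda=0$.

So the law of $\bar a\psi$ under $\mu_0$ converges, with uniformly bounded support, to a law whose support is connected. This support is not a single point, since $y\ne0$, $n\ge2$ and the $\psi_i$ are linearly independent. The limit therefore has positive mean square distance from all sets of $3^n$ points, uniformly over such sets.

For small $\varepsilon$ and $2k_1\le k\ll m^2$, Theorem 2(ii) with $s=0$ now gives $\liminf_m\sqrt{\mathcal Q_k}\ge c-C\sqrt\varepsilon$. This proves (i). ∎

### A.7 Proof for Theorem 4

The converse statement follows from (16) and the proof of (3), with $\sup_t\|K_t\|$ in place of $L$.

Suppose now that the solution comes to rest. Uniform stability gives $\|\Lambda\|+\|B\|\le CN$ and $\dot N\le CN$. Since $N$ is integrable, $N_t\to0$. By Lemma 3, $N_t>0$ for all $t$, and the law of $w_t$ converges to a law $\nu$ with full support. Hence $K_t\to K:=\nu[\psi\psi^T]\succ0$.

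On symmetric matrices, define

$$Q(X)=\nu\Big[\frac{\psi^TX\psi}\chi\,\psi\psi^T\Big],\qquad\mathcal T=\frac{\varepsilon\lambda}2\,Q\circ\mathcal S_K .$$

The map $\mathcal T$ preserves positive semidefiniteness. We first show that its spectral radius is at most one.

Let $I_T=\int_T^\infty N_t\,dt$. Along some sequence $T\to\infty$, the matrices $I_T^{-1}\int_T^\infty\Gamma_t\,dt$ converge to a matrix $\bar\Gamma\succeq0$ with trace at least $\lambda\chi_0$.

Fix $X\succ0$, and let $g=\psi^TX\psi/\chi$, which is bounded below by a positive constant. Take $h=g(w)\,a^2e^{-Aa^2}$. The terms of $\mathcal Lh$ that contain neither $\Lambda$ nor $B$ add up to

$$-2\lambda\chi h+\lambda a^4e^{-Aa^2}\big(2A\chi g-(J^T\psi)\cdot\nabla g\big).$$

For large $A$, this is at least $-2\lambda a^2\psi^TX\psi$. The other terms add up to $\varepsilon\lambda g\,\psi^T\Lambda\psi+O(\|\Lambda\|a^2)$. Therefore

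$$\frac d{dt}\rho_t[h]\ge-2X:\Gamma_t+\varepsilon\lambda\,\rho_t[g\,\psi^T\Lambda_t\psi]-CN_t^2 .$$

Integrate over $[T,\infty)$, where the left side gives $-\rho_T[h]\le0$. Dividing by $I_T$ and passing to the limit gives $X:\mathcal T\bar\Gamma\le X:\bar\Gamma$. Since $X$ is arbitrary, $\mathcal T\bar\Gamma\preceq\bar\Gamma$.

For any vector $u\ne0$, both $(u\cdot\psi)^2$ and $\psi^T(\mathcal S_K\bar\Gamma)\psi$ are nonzero, nonnegative analytic functions. Their product is nonzero and $\nu$ has full support, so $\mathcal T\bar\Gamma\succ0$. Thus $\bar\Gamma\succ0$. Every symmetric matrix lies between two multiples of $\bar\Gamma$, so the powers of $\mathcal T$ are bounded. Its spectral radius is at most one.

For the Frobenius product, $\mathcal S_K$ is self-adjoint and positive definite by (2), and $Q$ is self-adjoint and positive semidefinite. The map $\mathcal T$ is similar to $\frac{\varepsilon\lambda}2\mathcal S_K^{1/2}Q\,\mathcal S_K^{1/2}$, which therefore has norm at most one. Evaluate its quadratic form at $\mathcal S_K^{1/2}K$, and put $Y=\mathcal S_KK$. By the Cauchy–Schwarz inequality,

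$$Y:K\ \ge\ \frac{\varepsilon\lambda}2\,\nu\Big[\frac{(\psi^TY\psi)^2}\chi\Big]\ \ge\ \frac{\varepsilon\lambda}2\,\frac{(Y:K)^2}{\operatorname{Tr}K}.$$

Since $Y:K=\sum_i2\kappa_i^2/(2-\varepsilon\kappa_i)$, this is (8).

Finally, let $\bar\kappa=\operatorname{Tr}K^2/\operatorname{Tr}K$. Apply Jensen's inequality to the convex function $\kappa\mapsto\varepsilon\kappa/(2-\varepsilon\kappa)$, with weights $\kappa_i/\operatorname{Tr}K$. Then (8) gives $\lambda\varepsilon\bar\kappa\le2-\varepsilon\bar\kappa$, that is, $\varepsilon\bar\kappa\le2p$. ∎
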